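# Globally Optimal Online Nonnegative CP-dictionary Learning for Arbitrary Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online CP-dictionary learning seeks $R$ rank-one tensors whose nonnegative combinations approximate every tensor seen so far in a stream. Without a planted model, existing algorithms are only known to reach stationary points, and only under assumptions on how the data are sampled. We give a one-pass algorithm that, at any prescribed time, returns a dictionary within $\varepsilon$ of the *global* minimum of the empirical loss. It works for every bounded stream, all weights, and arbitrary convex constraints on the nonnegative loading matrices. For tensors of shape $I_1\times\dots\times I_n$, its memory is linear in $I_1+\dots+I_n$ and independent of the length of the stream. Its running time is exponential in a polynomial of $R$, $1/\varepsilon$ and the size of the codes, and is a fixed polynomial in all other parameters, including $n$. With a positive $\ell_1$-penalty we obtain a $(1+\varepsilon)$-approximation, and a constant factor more atoms makes the time polynomial in $R$. For Markovian data we also reach the global minimum of the expected loss to any accuracy. Lower bounds show that, in general, neither polynomial dependence on $R$ or $1/\varepsilon$ nor a multiplicative guarantee without the penalty is possible.

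## 1. Introduction

Nonnegative matrix factorization (NMF) describes vector-valued data by a few nonnegative atoms. For multi-modal data, it is natural to require each atom to be a rank-one tensor, as in the CANDECOMP/PARAFAC (CP) decomposition. An atom of shape $I_1\times\dots\times I_n$ then has only $I_1+\dots+I_n$ parameters, and each of its factors can be interpreted separately.

When the data arrive sequentially and cannot be stored, the atoms must be learned online. Lyu, Strohmeier and Needell [16] formulated this task as *online CP-dictionary learning* (online CPDL): after each arrival, minimize the weighted average of all past reconstruction losses. They regarded this problem as infeasible and global optimality as out of reach. Instead, they proved that a stochastic majorization-minimization algorithm converges to the stationary points of the expected loss. Their theorem assumes Markovian data, suitably decaying weights and a smooth expected loss, and their algorithm stores $R\,I_1\cdots I_n$ numbers.

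### 1.1. Contribution

We solve the original minimization problem for nonnegative dictionaries, to any prescribed accuracy (Theorem 4.1). The output has exactly $R$ atoms, satisfies the given convex constraints, and competes with every feasible dictionary. No incoherence, smoothness or distributional assumption is made, and constant weights are allowed. The product $I_1\cdots I_n$ appears neither in the stored state nor in the cost of producing a dictionary.

Corollary 4.2 gives a multiplicative guarantee for the penalized problem and an approximation scheme for offline nonnegative CP-decomposition of any order. Theorem 4.3 gives time polynomial in $R$ using $O(R)$ atoms. These are worst-case complexity results, and their constants are far too large for direct use. Theorem 4.4 shows that some such cost is unavoidable.

### 1.2. Approach

The obstacle identified in [16] is that the loss remains nonconvex in the loading matrices even after the codes are fixed. We replace convexity by the following property. If some unknown dictionary fits a tensor noticeably better than the current one, then the current residual determines a short list of directions, one of which points toward the unknown dictionary. The length of the list depends neither on the dimensions nor on $n$.

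Projection onto a convex set preserves such progress, so constraints cause no further loss. A distance argument of the kind used for the perceptron [20] bounds the number of steps, and we try all sequences of steps. The same directions let us compress a data tensor into a few rank-one terms that no dictionary can distinguish from it. Online, we keep a random sample of these summaries.

### 1.3. Related work

In the *structured* setting, the data come from a planted dictionary, which can be recovered online under incoherence, sparsity and initialization conditions [22]. In the *unstructured* setting, convergence to stationary points is known for matrices [17, 15] and tensors [16]. Rates were later obtained in [14, 1]. These results do not bound the gap to the global minimum.

Global guarantees for fixed rank are known for NMF [2], for sparse dictionary learning with vector data [7], and for unconstrained CP-decomposition of constant order [23]. The last two works also treat streaming models. The framework of [5] guesses the codes on a small sample and then solves a convex problem. That approach suits $n=1$, but for $n\ge2$ the remaining problem is nonconvex.

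Closest to our technique is the work of Bakshi et al. [3], who find a near-best product approximation of a quantum state in time $n^{\mathrm{poly}(1/\varepsilon)}$. Bao, Helsen and Nguyen [4] improved this to $2^{\tilde O(\varepsilon^{-8})}\mathrm{poly}(n)$; see also [6] for tensor networks. The results of [3, 4] concern one unconstrained atom. Our summary procedure borrows the mode-by-mode sweep and pruning of [3], and the greedy subtraction used in weak regularity lemmas [9, 8]. The key lemma is modeled on the covariance identity of Malliavin calculus [19], and the sampling bound follows Maurer and Pontil [18].

### 1.4. Organization

Section 2 formulates the problem, Section 3 gives the algorithm, and Section 4 states the results and key lemmas. Section 5 proves the main theorem. Sections 6 and 7 prove its applications and the lower bounds.

### 1.5. Notation

Put $d=I_1+\dots+I_n$ and $x_+=\max(x,0)$. We regard a tuple $u=(u^{(1)},\dots,u^{(n)})$ with $u^{(i)}\in\mathbb R^{I_i}$ as a vector in $\mathbb R^d$, and write $\mathbf u=u^{(1)}\otimes\dots\otimes u^{(n)}$. The tuple $u_{[i]}$ agrees with $u$ in block $i$ and is zero elsewhere.

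Let $\mathbb B$ be the set of nonnegative tuples whose blocks have norm at most one, and $\mathbb S\subseteq\mathbb B$ the set whose blocks have norm one. For $a\in\mathbb S$ and $u\in\mathbb B$, let $\Delta(a,u)=\sum_i(1-\langle a^{(i)},u^{(i)}\rangle)$. Then
$$\|u-a\|^2\le2\Delta(a,u),\qquad \langle\mathbf a,\mathbf u\rangle\le\exp(-\Delta(a,u)),\tag{1}$$
and the first inequality is an equality when $u\in\mathbb S$. For a function $F$ of the dictionary, $\operatorname{osc}F=\sup F-\inf F$.

## 2. Background and problem formulation

### 2.1. CP-dictionary learning

A *CP-dictionary* is a list $\mathcal D=[U^{(1)},\dots,U^{(n)}]$ of loading matrices $U^{(i)}\in\mathcal C^{(i)}\subseteq\mathbb R^{I_i\times R}$. We write $\mathcal C^{\rm dict}=\prod_i\mathcal C^{(i)}$. The $s$th columns form a tuple $u_s$, and $\mathbf u_s$ is the $s$th *atom*. With $\mathcal Dh=\sum_sh_s\mathbf u_s$, the loss on a tensor $X$ is
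$$\ell(X,\mathcal D)=\min_{h\in\mathcal C^{\rm code}}\ \|X-\mathcal Dh\|_F^2+\lambda\|h\|_1 .\tag{2}$$
We allow each data tensor to carry its own penalty $\lambda\ge0$, which is stored with it and suppressed from the notation.

### 2.2. Online CP-dictionary learning

Given tensors $X_1,X_2,\dots$ and weights $w_1=1$, $w_t\in[0,1]$, the *empirical loss* is
$$f_t=(1-w_t)f_{t-1}+w_t\,\ell(X_t,\cdot)=\sum_{k\le t}w_k^t\,\ell(X_k,\cdot),\qquad w_k^t=w_k\prod_{i=k+1}^t(1-w_i).$$
The online CPDL problem is to minimize $f_t$ over $\mathcal C^{\rm dict}$ at time $t$. If the stream has a stationary distribution, the *expected loss* $f$ is the mean of $\ell(X,\cdot)$ under it.

A data tensor is presented as a sum of $m$ rank-one tensors, for instance as a list of its $m$ nonzero entries. We count arithmetic operations on real numbers and calls to two exact subroutines. The first diagonalizes a symmetric matrix of order at most $d$. The second minimizes a convex quadratic over $\mathcal C^{\rm code}$, or over $\mathcal C^{\rm dict}$ cut by at most $R$ half-spaces, reporting if that set is empty.

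## 3. The global online CP-dictionary learning algorithm

Let $\varepsilon\in(0,1]$, and let $\kappa\ge1$ bound $\|h\|_1$ on $\mathcal C^{\rm code}$. Set
$$\delta=\frac{\varepsilon}{16\kappa},\quad \Lambda=1+2\log\frac1\delta,\quad L=16+16\log\frac1\delta,\quad\eta=\frac{\delta}{4L},\quad K=\Big\lceil\frac L{\eta^2}\Big\rceil,\quad N=\Big\lceil\frac{2^{14}\kappa^4R^3}{\varepsilon^2}\Big\rceil .$$

**Algorithm 1 (Global online CPDL).** Maintain $N$ slots $Z_1,\dots,Z_N$.

1. When $X_t$ arrives, select each slot independently with probability $w_t$. Overwrite the selected slots with the summary of $X_t$ given by Algorithm 2.
2. When a dictionary is requested, run Algorithm 3. Return the member $\mathcal D_t$ of its list that minimizes $\tilde f=\frac1N\sum_j\ell(Z_j,\cdot)$.

Both subroutines use the following directions. Let $T$ be a linear map from tensors to a Euclidean space, and let $e\in\mathbb S$. Let $\Pi_i$ apply $I-e^{(i)}e^{(i)\top}$ to mode $i$. Put $\mathcal N=\sum_i\Pi_i$, and let $\mathcal N^+$ be its pseudoinverse. For $\xi$ in the tangent space $\mathcal T_e=\bigoplus_i(e^{(i)})^\perp$, let $A(\xi)$ be the sum over $i$ of the operators that apply $\xi^{(i)}e^{(i)\top}$ to mode $i$. Define a positive semidefinite matrix $M=M(T,e)$ on $\mathcal T_e$ by
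$$\langle\xi,M\xi\rangle=\frac12\|T\mathcal N^+A(\xi)\|_F^2+\frac12\sum_i\|T\mathcal N^+A(\xi_{[i]})\|_F^2.\tag{3}$$
Fix an orthonormal eigenbasis of $M$. Let $\Xi(T,e)$ consist of its members with eigenvalue at least $\eta^2$, together with their negatives.

**Algorithm 2 (Summary of $X$).** Start with $Y=X$ and repeat the following.

1. Let $T_j$ be the map that contracts a tensor of shape $I_1\times\dots\times I_j$ with the first $j$ modes of $Y$. Let $\mathcal A_0$ contain only the empty tuple.
2. For $j=1,\dots,n$, append the first coordinate vector of $\mathbb R^{I_j}$ to each member of $\mathcal A_{j-1}$. Generate all tuples reachable from these by at most $K$ moves
$$e^{(i)}\leftarrow\frac{|e^{(i)}+\eta\xi^{(i)}|}{\|e^{(i)}+\eta\xi^{(i)}\|}\quad(1\le i\le j),\qquad\xi\in\Xi(T_j,e),\tag{4}$$
where $|\cdot|$ acts entrywise. Among the generated tuples with $\|T_j\mathbf e\|\ge\delta/2$, let $\mathcal A_j$ be a maximal subset whose tensors have pairwise inner products at most $\delta^2/8$.
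3. If $\mathcal A_n$ contains some $a$, subtract $\langle Y,\mathbf a\rangle\mathbf a$ from $Y$. Otherwise stop and return $Z=X-Y$, stored as the list of subtracted terms.

The tuples $a$ that occur in the stored summaries are called *anchors*.

Under general constraints the factors of an atom cannot be normalized, so we also need directions that change their lengths. For $v\in\mathbb B$ and $a\in\mathbb S$, put
$$q_i=\|v^{(i)}\|,\qquad \hat v^{(i)}=v^{(i)}/q_i,\qquad J=\{i:q_i<1/2\},\tag{5}$$
with $\hat v^{(i)}=a^{(i)}$ if $q_i=0$. Let $g^{(i)}=\hat v^{(i)}/q_i$ for $i\notin J$ and $g^{(i)}=0$ for $i\in J$. The set $\Xi'(v,a)$ consists of $\hat v_{[i]}$ for $i\in J$ and, if $g\ne a$, of $(g-a)/\|g-a\|$.

Finally, let $r_j(\mathcal V)=Z_j-\mathcal Vh^*$, where $h^*$ is an optimal code for $Z_j$ in the dictionary $\mathcal V$.

**Algorithm 3 (Search).** Enumerate all sets $S\subseteq\{1,\dots,R\}$ and all choices, for each $s\in S$, of an anchor $a_s$ and a multiple $\beta_s\in[0,\Lambda]$ of $\delta/8$. For each choice do the following.

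1. Pick a point of the convex set $\mathcal F=\{\mathcal V\in\mathcal C^{\rm dict}:\Delta(a_s,v_s)\le\beta_s\text{ for all }s\in S\}$. Skip the choice if $\mathcal F$ is empty.
2. List all dictionaries reachable from that point by at most $RK$ moves. A move from $\mathcal V$ chooses $j\le N$, $s\in S$ and
$$\xi\in\Xi\big(\tfrac12\langle r_j(\mathcal V),\cdot\rangle,\hat v_s\big)\cup\Xi'(v_s,a_s).$$
It replaces $v_s$ by $v_s+\eta\xi$ and then passes to a nearest point of $\mathcal F$, where the Euclidean distance is measured only on the tuples indexed by $S$.

## 4. Optimality results

### 4.1. Statement of main results

**(A1)** $\|X_t\|_F\le1$ for all $t$, and the stream and weights are independent of the algorithm's random choices.

**(A2)** Each $\mathcal C^{(i)}$ is a nonempty compact convex set of nonnegative matrices whose columns have norm at most one. The set $\mathcal C^{\rm code}\subseteq\mathbb R^R_{\ge0}$ is nonempty, compact and convex, and $\|h\|_1\le\kappa$ on it. Moreover, $0\le h'\le h\in\mathcal C^{\rm code}$ implies $h'\in\mathcal C^{\rm code}$.

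The unit bounds are normalizations, whose scale is absorbed into $\kappa$ and $\lambda$. The sets $\mathcal C^{(i)}$ may couple different atoms, and the data may have negative entries. Below, $\tilde O$ hides powers of $\log(2R\kappa/\varepsilon)$, and every "poly" has absolute degree.

**Theorem 4.1.** *Suppose (A1) and (A2) hold. Algorithm 1 has the following properties.*

**(i)** *(Global optimality) For each $t\ge1$, with probability at least $1-\exp(-512R^3)$,*
$$f_t(\mathcal D_t)\le\min_{\mathcal D\in\mathcal C^{\rm dict}}f_t(\mathcal D)+\varepsilon .$$

**(ii)** *(Complexity) Between arrivals it stores $O(\kappa^6R^3\varepsilon^{-4}\,d)$ numbers. An arrival costs $2^{\tilde O(\kappa^2/\varepsilon^2)}\mathrm{poly}(m,d)$ operations, and producing $\mathcal D_t$ costs $2^{\tilde O(R\kappa^2/\varepsilon^2)}\mathrm{poly}(d)$.*

**(iii)** *(Markovian data) Let $\lambda$ be fixed and $X_t=\varphi(Y_t)$, where $(Y_t)$ is a Markov chain on a countable space with transition matrix $P$ and stationary distribution $\pi$. For deterministic weights and all integers $t,\tau\ge1$,*
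$$\mathbb E f(\mathcal D_t)-\min f\le\varepsilon+2\sup_y\|P^\tau(y,\cdot)-\pi\|_{TV}+34\kappa^2R^{3/2}\Big(\tau\sum_{k\le t}(w_k^t)^2\Big)^{1/2}.$$

For $w_t=1/t$ and mixing time $t_{\rm mix}$, part (iii) gives a global optimality gap $O(\varepsilon)$ after $O(\kappa^4R^3t_{\rm mix}\varepsilon^{-2}\log(2/\varepsilon))$ samples, whatever the shape of the tensors.

**Corollary 4.2.** *Suppose (A1) holds and $\mathcal C^{\rm code}=\mathbb R^R_{\ge0}$.*

**(i)** *Let $\lambda\in(0,1]$ be fixed and $\mathcal C^{(i)}$ be as in (A2). A one-pass algorithm storing $\mathrm{poly}(R/(\lambda\varepsilon))\,d$ numbers achieves $f_t(\mathcal D_t)\le(1+\varepsilon)\min f_t$ with the probability in Theorem 4.1 (i). It uses $2^{\tilde O(R/(\lambda^4\varepsilon^2))}\mathrm{poly}(m,d)$ operations per arrival or request.*

**(ii)** *If $\lambda=0$ and nonnegativity is the only constraint, Theorem 4.1 holds with $\kappa=\sqrt R$. In particular, for any tensor $X$ one can deterministically find a nonnegative CP-decomposition with $R$ terms whose squared error is within $\varepsilon\|X\|_F^2$ of optimal, in $2^{\tilde O(R^2/\varepsilon^2)}\mathrm{poly}(m,d)$ operations.*

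**Theorem 4.3.** *Suppose (A1) holds, $\lambda\in(0,1]$ is fixed, the codes are only required to be nonnegative, and each atom ranges freely over $\mathbb B$. A one-pass algorithm storing $\mathrm{poly}(R/(\lambda\varepsilon))\,d$ numbers returns $\lceil128R/(\lambda^2\varepsilon)\rceil$ atoms whose empirical loss is within $\varepsilon$ of the best loss with $R$ atoms, with the probability in Theorem 4.1 (i). For fixed $\lambda$ and $\varepsilon$, its cost is polynomial in $R$, $m$ and $d$.*

**Theorem 4.4.** *Let $\lambda=0$ and $w_t=1/t$, and consider algorithms that succeed with probability at least $2/3$.*

**(i)** *For $R=1$, $n=2$ and $\kappa=1$, additive error $\varepsilon$ cannot be achieved in time $\mathrm{poly}(t,d,1/\varepsilon)$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

**(ii)** *For $n=2$, $\kappa=1$ and some absolute $\varepsilon>0$, additive error $\varepsilon$ cannot be achieved under (A1) and (A2) in time $\mathrm{poly}(t,d,R)$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

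**(iii)** *Let $n=1$, $I_1=4$ and $R=3$, with nonnegativity as the only constraint. For every constant $C\ge1$, a one-pass algorithm achieving $f_t(\mathcal D_t)\le C\min f_t$ needs $\Omega(t)$ bits of memory, even if the entries have $O(\log t)$ bits.*

### 4.2. Key lemmas and overview of the proof of Theorem 4.1

The first lemma controls $T$ on all rank-one tensors by a single quadratic form of trace at most one. Its constants do not depend on $n$.

**Lemma 4.5 (Key Lemma).** *Let $\|T\|_F\le1$, $e\in\mathbb S$ and $u\in\mathbb B$. Let $y$ be the orthogonal projection of $u$ onto $\mathcal T_e$.*

**(i)** *We have $\operatorname{tr}M\le1$, and hence $|\Xi(T,e)|\le2/\eta^2$. Moreover,*
$$\|T(\mathbf u-\langle\mathbf u,\mathbf e\rangle\mathbf e)\|^2\le2(1+\|u-e\|^2)\langle y,My\rangle .$$

**(ii)** *If $1+\|u-e\|^2\le L$ and $\|T(\mathbf u-\langle\mathbf u,\mathbf e\rangle\mathbf e)\|\ge\delta/2$, then $\langle\xi,u\rangle\ge\eta$ for some $\xi\in\Xi(T,e)$.*

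We apply it once to each subroutine.

**Lemma 4.6 (Summaries).** *If $\|X\|_F\le1$, Algorithm 2 returns $Z=\sum_kc_k\mathbf a_k$ with at most $4/\delta^2$ terms, and*
$$\sum_k|c_k|\le2/\delta,\qquad\|Z\|_F\le2,\qquad\sup_{u\in\mathbb B}|\langle X-Z,\mathbf u\rangle|\le\delta .$$

**Lemma 4.7 (Domination).** *For every $\mathcal U\in\mathcal C^{\rm dict}$, Algorithm 3 lists some $\mathcal V\in\mathcal C^{\rm dict}$ such that*
$$\langle r_j(\mathcal V),\mathbf u_s\rangle\le\langle r_j(\mathcal V),\mathbf v_s\rangle_++2\delta\qquad\text{for all }j\le N,\ s\le R.\tag{6}$$
*The same holds if $r_j(\mathcal V)$ is defined by any other rule for which $\|r_j(\mathcal V)\|_F\le2$ and $Z_j-r_j(\mathcal V)$ is entrywise nonnegative.*

By convexity of the coding problem, (6) makes $\mathcal V$ nearly as good as $\mathcal U$ on every stored summary. A dimension-free sampling bound then transfers this comparison to $f_t$ and $f$.

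## 5. Proof of the main result

### 5.1. Deterministic analysis

**Proof of Lemma 4.5.** The $\Pi_i$ are commuting orthogonal projections. Hence $\mathcal N$ has eigenvalues in $\{0,\dots,n\}$, and its kernel is spanned by $\mathbf e$.

Choose an orthonormal basis of $\mathcal T_e$ in which each member is supported on one block. Summing over this basis gives $\sum_\xi A(\xi)A(\xi)^\top=\mathcal N$. The two terms of (3) agree on each basis vector, so
$$\operatorname{tr}M=\operatorname{tr}(T\mathcal N^+\mathcal N\mathcal N^+T^\top)=\operatorname{tr}(T\mathcal N^+T^\top)\le\|T\|_F^2\le1 .$$

Write $u^{(i)}=p_ie^{(i)}+y^{(i)}$, so that $\|u-e\|^2=\sum_i(1-p_i)^2+\|y\|^2$. Let $\mathbf u^i$ be $\mathbf u$ with its $i$th factor replaced by $e^{(i)}$. Then $A(y_{[i]})\mathbf u=p_i\Pi_i\mathbf u$ and $A(y_{[i]})\mathbf u^i=\Pi_i\mathbf u$. This gives the identity
$$\mathbf u-\langle\mathbf u,\mathbf e\rangle\mathbf e=\mathcal N^+\mathcal N\mathbf u=\mathcal N^+A(y)\mathbf u+\sum_i(1-p_i)\,\mathcal N^+A(y_{[i]})\mathbf u^i .$$
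The tensors $\mathbf u$ and $\mathbf u^i$ have norm at most one. Therefore
$$\|T(\mathbf u-\langle\mathbf u,\mathbf e\rangle\mathbf e)\|\le\|T\mathcal N^+A(y)\|_F+\sum_i(1-p_i)\|T\mathcal N^+A(y_{[i]})\|_F,$$
and the Cauchy–Schwarz inequality yields (i).

Under the hypotheses of (ii), part (i) gives $\langle y,My\rangle\ge\delta^2/(8L)=2L\eta^2$. Eigenvalues below $\eta^2$ contribute at most $\eta^2\|y\|^2\le L\eta^2$. The remaining eigenvalues sum to at most one, so one of their eigenvectors satisfies $\langle\xi,y\rangle^2\ge L\eta^2\ge\eta^2$. Since $\langle\xi,y\rangle=\langle\xi,u\rangle$, choosing the sign of $\xi$ proves (ii). ∎

**Proof of Lemma 4.6.** Consider one round, in which $\|T_j\|_F=\|Y\|_F\le1$. Call a $j$-tuple $u$ of nonnegative unit vectors *heavy* if $\|T_j\mathbf u\|\ge\delta$. Contraction with a unit vector does not increase norms, so every prefix of a heavy tuple is heavy.

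We claim that each heavy $j$-tuple is within squared distance $4\log(16/\delta^3)$ of a member of $\mathcal A_j$. This is trivial for $j=0$. Assume it for $j-1$, and let $u$ be a heavy $j$-tuple. Appending a block adds at most $2$ to the squared distance. So some starting tuple $e$ satisfies
$$1+\|u-e\|^2\le3+4\log(16/\delta^3)\le L .$$

As long as $\|T_j(\mathbf u-\langle\mathbf u,\mathbf e\rangle\mathbf e)\|\ge\delta/2$, make the move (4) with $\xi$ from Lemma 4.5 (ii). For $x=e^{(i)}+\eta\xi^{(i)}$ we have $1\le\|x\|\le1+\eta^2\|\xi^{(i)}\|^2/2$. Since $u^{(i)}$ is a nonnegative unit vector,
$$\Big\langle\frac{|x|}{\|x\|},u^{(i)}\Big\rangle\ge\Big\langle\frac{x}{\|x\|},u^{(i)}\Big\rangle\ge\langle x,u^{(i)}\rangle-\frac{\eta^2\|\xi^{(i)}\|^2}2 .$$
Summing over $i$ shows that $\Delta(e,u)$ drops by at least $\eta^2/2$. Thus $\|u-e\|^2$ drops by at least $\eta^2$, and the process ends within $K$ moves.

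At its end, $\langle\mathbf u,\mathbf e\rangle\|T_j\mathbf e\|\ge\delta/2$. Both factors are at most one, so both are at least $\delta/2$. By maximality, some $a\in\mathcal A_j$ has $\langle\mathbf a,\mathbf e\rangle>\delta^2/8$. Now (1) gives
$$\|u-a\|^2\le2\|u-e\|^2+2\|e-a\|^2\le4\log(2/\delta)+4\log(8/\delta^2),$$
which proves the claim.

The Gram matrix of the tensors in $\mathcal A_j$ has operator norm at most $1+|\mathcal A_j|\delta^2/8$. It follows that
$$|\mathcal A_j|\frac{\delta^2}4\le\sum_{a\in\mathcal A_j}\|T_j\mathbf a\|^2\le1+|\mathcal A_j|\frac{\delta^2}8,\qquad\text{so}\qquad|\mathcal A_j|\le\frac8{\delta^2}.\tag{7}$$

Each subtraction has $|c_k|\ge\delta/2$ and lowers $\|Y\|_F^2$ by $c_k^2$. Hence $\sum_kc_k^2\le1$, which bounds both the number of terms and $\sum_k|c_k|$. Also $\|Z\|_F\le\|X\|_F+\|Y\|_F\le2$. At termination $\mathcal A_n$ is empty, so no $u\in\mathbb S$ is heavy. The bound on $\mathbb B$ follows by scaling. ∎

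The next proposition provides progress when the factors are not normalized. Its last hypothesis on $\Delta$ is the reason for guessing $\beta_s$ in Algorithm 3: it controls the direction $a$, whose norm $\sqrt n$ would otherwise enter the bounds.

**Proposition 5.1.** *Let $T$ be a linear functional with $\|T\|_F\le1$. Let $a\in\mathbb S$ and $u,v\in\mathbb B$ satisfy*
$$\Delta(a,u)\le\Lambda,\qquad\Delta(a,v)\le\Lambda,\qquad\Delta(a,v)\le\Delta(a,u)+\delta/8 .$$
*If $T\mathbf u>(T\mathbf v)_++\delta$, then $\langle\xi,u-v\rangle\ge\eta$ for some $\xi\in\Xi(T,\hat v)\cup\Xi'(v,a)$.*

**Proof.** Use the notation (5), and put $e=\hat v$ and $p_i=\langle u^{(i)},e^{(i)}\rangle\in[0,1]$. By nonnegativity, both $q_i$ and $\langle a^{(i)},e^{(i)}\rangle$ are at least $\langle a^{(i)},v^{(i)}\rangle$. With (1), this gives
$$\sum_i(1-q_i)\le\Lambda,\qquad|J|\le2\Lambda,\qquad\|e-a\|^2\le2\Lambda,\qquad1+\|u-e\|^2\le1+8\Lambda\le L .$$
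Let $p=\prod_ip_i=\langle\mathbf u,\mathbf e\rangle$ and $q=\prod_iq_i$. Since $\mathbf v=q\mathbf e$, $p\ge0$ and $T\mathbf e\le1$,
$$\delta<T(\mathbf u-p\mathbf e)+pT\mathbf e-(qT\mathbf e)_+\le T(\mathbf u-p\mathbf e)+(p-q)_+ .$$
If $T(\mathbf u-p\mathbf e)\ge\delta/2$, then Lemma 4.5 (ii) finishes the proof, because $v$ is orthogonal to $\mathcal T_e$.

Otherwise $p-q>\delta/2$. Let $p'$ and $q'$ be the corresponding products over $i\notin J$. Replacing factors one at a time gives
$$p-q\le\sum_{i\in J}(p_i-q_i)_++(p'-q')_+ .$$
If the sum is at least $\delta/4$, then some $i\in J$ has $\langle e_{[i]},u-v\rangle=p_i-q_i\ge\delta/(8\Lambda)\ge\eta$.

In the remaining case, $0<q'<p'\le1$ and
$$\frac\delta4\le p'-q'\le\log\frac{p'}{q'}\le\sum_{i\notin J}\frac{p_i-q_i}{q_i}=\langle g,u-v\rangle .$$
As $\langle a,u-v\rangle=\Delta(a,v)-\Delta(a,u)\le\delta/8$, we obtain $\langle g-a,u-v\rangle\ge\delta/8$. For every $i$, whether in $J$ or not, $\|g^{(i)}-e^{(i)}\|\le2(1-q_i)$. Hence $\|g-a\|\le2\sqrt\Lambda+\sqrt{2\Lambda}\le4\Lambda\le L/2$. So $\xi=(g-a)/\|g-a\|$ satisfies $\langle\xi,u-v\rangle\ge\delta/(4L)=\eta$. ∎

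**Proof of Lemma 4.7.** The residual of an optimal code has the two stated properties, because $0\in\mathcal C^{\rm code}$ and $\|Z_j\|_F\le2$. So it suffices to treat a general rule.

Let $S$ be the set of $s$ such that $\langle Z_j,\mathbf u_s\rangle>2\delta$ for some $j$. For $s\notin S$, nonnegativity gives $\langle r_j(\mathcal V),\mathbf u_s\rangle\le\langle Z_j,\mathbf u_s\rangle\le2\delta$. Thus (6) holds for such $s$ and every $\mathcal V$.

For $s\in S$, the bound $\sum_k|c_k|\le2/\delta$ gives an anchor $a_s$ with $\langle\mathbf a_s,\mathbf u_s\rangle>\delta^2$. By (1), $\Delta(a_s,u_s)\le2\log(1/\delta)$. Let $\beta_s$ be $\Delta(a_s,u_s)$ rounded up to a multiple of $\delta/8$. Algorithm 3 considers this choice, and for it $\mathcal U\in\mathcal F$. By (1), every $\mathcal V\in\mathcal F$ satisfies
$$\Phi(\mathcal V):=\sum_{s\in S}\|v_s-u_s\|^2\le8\Lambda R\le RL .$$

Suppose $\mathcal V\in\mathcal F$ violates (6) at $(j,s)$. Then $s\in S$, and Proposition 5.1 applies with $T=\frac12\langle r_j(\mathcal V),\cdot\rangle$. It gives an allowed unit direction $\xi$ with $\langle\xi,u_s-v_s\rangle\ge\eta$. Replacing $v_s$ by $v_s+\eta\xi$ lowers $\Phi$ by at least $\eta^2$.

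On the coordinates indexed by $S$, the second half of the move is the Euclidean projection onto the image of $\mathcal F$. This image is compact, convex and contains $(u_s)_{s\in S}$, so $\Phi$ does not increase. Hence a dictionary satisfying (6) is reached within $RL/\eta^2\le RK$ moves. ∎

**Proposition 5.2.** *If (6) holds with the residuals of optimal codes, then $\ell(Z_j,\mathcal V)\le\ell(Z_j,\mathcal U)+4\kappa\delta$ for every $j$.*

**Proof.** Write $Z=Z_j$ and $r=Z-\mathcal Vh^*$, and let $h$ be an optimal code for $Z$ in $\mathcal U$. Put $h'_s=h_s$ if $\langle r,\mathbf v_s\rangle>0$ and $h'_s=0$ otherwise. Then $h'\in\mathcal C^{\rm code}$ by (A2), and (6) gives $\langle r,\mathcal Uh\rangle\le\langle r,\mathcal Vh'\rangle+2\kappa\delta$. Therefore
$$\begin{aligned}\ell(Z,\mathcal U)&\ge2\langle r,Z-\mathcal Uh\rangle-\|r\|_F^2+\lambda\|h\|_1\\&\ge\|r\|_F^2+2\langle r,\mathcal V(h^*-h')\rangle+\lambda\|h'\|_1-4\kappa\delta .\end{aligned}$$
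The first-order optimality of $h^*$ says that $2\langle r,\mathcal V(h^*-h')\rangle+\lambda\|h'\|_1\ge\lambda\|h^*\|_1$. The assertion follows. ∎

### 5.2. Stochastic analysis

**Proposition 5.3.** *Let $X'_1,\dots,X'_k$ be independent data tensors of norm at most one, and let $b\in\mathbb R^k$. Then*
$$\mathbb E\operatorname{osc}\sum_jb_j\big(\ell(X'_j,\cdot)-\mathbb E\ell(X'_j,\cdot)\big)\le32\kappa^2R^{3/2}\|b\| .$$

**Proof.** Let $\gamma_j$ be independent standard Gaussians and $W_{\mathcal D}=\sum_j\gamma_jb_j\ell(X'_j,\mathcal D)$. By Gaussian symmetrization [13], the left side is at most $2\sqrt{2\pi}\,\mathbb E\sup_{\mathcal D}W_{\mathcal D}$. Condition on the data, and let $G_{\mathcal D}$ be the Gram matrix of the atoms. Expanding the square in (2) gives
$$|\ell(X,\mathcal D)-\ell(X,\mathcal D')|^2\le8\kappa^2\sum_s\langle X,\mathbf u_s-\mathbf u'_s\rangle^2+2\kappa^4\|G_{\mathcal D}-G_{\mathcal D'}\|_F^2 .$$
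Hence the increments of $W$ have no larger variance than those of
$$W'_{\mathcal D}=\sqrt8\,\kappa\sum_{j,s}\gamma_{js}b_j\langle X'_j,\mathbf u_s\rangle+\sqrt2\,\kappa^2\|b\|\langle\Gamma,G_{\mathcal D}\rangle,$$
where the $\gamma_{js}$ and the entries of $\Gamma\in\mathbb R^{R\times R}$ are independent standard Gaussians. The Sudakov–Fernique inequality [13] gives $\mathbb E\sup W\le\mathbb E\sup W'$.

Now $\mathbb E\|\sum_j\gamma_{js}b_jX'_j\|_F\le\|b\|$ and $\mathbb E\|\Gamma\|_{\rm op}\le2\sqrt R$, and $G_{\mathcal D}$ is positive semidefinite with trace at most $R$. So $\mathbb E\sup W'\le4\sqrt2\,\kappa^2R^{3/2}\|b\|$. Finally, $2\sqrt{2\pi}\cdot4\sqrt2<32$. ∎

**Proposition 5.4.** *In the setting of Theorem 4.1 (iii), let $\rho=\sup_y\|P^\tau(y,\cdot)-\pi\|_{TV}$ and $\sigma^2=\tau\sum_k(w_k^t)^2$. Then $\mathbb E\operatorname{osc}(f_t-f)\le2\rho+34\kappa^2R^{3/2}\sigma$.*

**Proof.** All losses lie in $[0,1]$. So the indices $k\le\tau$ contribute at most twice their total weight, which is at most $2\sigma$.

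For $k>\tau$, generate $Y'_k$ from $(Y_{k-\tau},Y_k)$ and fresh randomness, using a maximal coupling of $P^\tau(Y_{k-\tau},\cdot)$ with $\pi$. Then $\mathbb P(Y'_k\ne Y_k)\le\rho$, so replacing every $Y_k$ by $Y'_k$ costs at most $2\rho$ in expectation. Given all $Y_l$ and $Y'_l$ with $l\le k-\tau$, the variable $Y'_k$ has law $\pi$. Thus the $Y'_k$ are i.i.d. within each residue class modulo $\tau$.

Apply Proposition 5.3 to each class. By Cauchy–Schwarz, the norms of the $\tau$ weight vectors sum to at most $\sigma$. ∎

### 5.3. Proof of Theorem 4.1

At time $t$, slot $j$ holds the summary of some $X_{k_j}$. Given the stream, the indices $k_j$ are independent with $\mathbb P(k_j=k)=w_k^t$. Let $\bar f=\frac1N\sum_j\ell(X_{k_j},\cdot)$. By Lemma 4.6 and (2),
$$\big|(\ell(X_{k_j},\mathcal D)-\|X_{k_j}\|_F^2)-(\ell(Z_j,\mathcal D)-\|Z_j\|_F^2)\big|\le2\kappa\delta,$$
so $\operatorname{osc}(\tilde f-\bar f)\le4\kappa\delta$. Lemma 4.7 and Proposition 5.2 give $\tilde f(\mathcal D_t)\le\min\tilde f+4\kappa\delta$. Since $8\kappa\delta=\varepsilon/2$, every continuous function $F$ on $\mathcal C^{\rm dict}$ satisfies
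$$F(\mathcal D_t)-\min F\le\varepsilon/2+\operatorname{osc}(\bar f-F).\tag{8}$$

By Proposition 5.3 and the choice of $N$, $\mathbb E\operatorname{osc}(\bar f-f_t)\le\varepsilon/4$. Changing one $k_j$ changes this oscillation by at most $2/N$. By McDiarmid's inequality, it exceeds $\varepsilon/2$ with probability at most $\exp(-N\varepsilon^2/32)\le\exp(-512R^3)$. Taking $F=f_t$ in (8) proves (i). Taking $F=f$ and using Proposition 5.4 proves (iii).

For (ii), the slots hold $O(N\delta^{-2}d)$ numbers by Lemma 4.6. We next check that $M(T,e)$ can be computed in polynomial time. In every use, $T$ is contraction with a tensor $Y$ given as a sum of rank-one terms, and $T\mathcal N^+A(\xi)$ is a flattening of $A(\xi)^\top\mathcal N^+Y$. The product operator $\prod_i(I+(k-1)\Pi_i)$ acts as $k^l$ on the eigenspace of $\mathcal N$ with eigenvalue $l$. Solving a Vandermonde system therefore expresses $\mathcal N^+$ as a linear combination of these operators for $k=1,\dots,n+1$. So $A(\xi)^\top\mathcal N^+Y$ has at most $n(n+1)$ times as many rank-one terms as $Y$. The entries of $M$ are obtained from inner products of such sums.

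By (7), Algorithm 2 visits $nK^{O(K)}$ tuples. Algorithm 3 considers $(NK)^{O(R)}$ choices. For each, it explores a tree of depth $RK$ in which a node has at most $NR(2/\eta^2+2\Lambda+1)\le NRK$ children. It therefore lists
$$(NRK)^{O(RK)}\tag{9}$$
dictionaries. Since $K=O(\kappa^2\varepsilon^{-2}\log^3(2\kappa/\varepsilon))$ and $n\le d$, part (ii) follows. ∎

## 6. Applications

### 6.1. Relative error and offline decomposition

**Proof of Corollary 4.2.** (i) Let $E_t=\sum_kw_k^t\|X_k\|_F^2$. If $E_t=0$, every dictionary is optimal. Feed Algorithm 1 the tensor $X_t/\|X_t\|_F$ with penalty $\lambda/\|X_t\|_F$ and weight $w_t\|X_t\|_F^2/E_t$, skipping the arrivals with $w_t\|X_t\|_F=0$. By induction, the resulting empirical loss is $f_t/E_t$.

Comparison with the zero code shows that optimal codes have $\|h\|_1\le1/\lambda$. So we may truncate the code set at $\kappa=1/\lambda$ without changing this loss. Running with accuracy $\lambda\varepsilon/4$ gives $f_t(\mathcal D_t)\le\min f_t+\lambda\varepsilon E_t/4$.

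For any code, either $\|h\|_1\ge\|X\|_F/2$ or $\|X-\mathcal Dh\|_F\ge\|X\|_F/2$. When $\|X\|_F\le1$, both cases give a loss of at least $\lambda\|X\|_F^2/4$. Hence $\lambda E_t/4\le\min f_t$, as required.

(ii) Any nonnegative dictionary can be replaced by one with tuples in $\mathbb S$ without increasing the loss. Its Gram matrix is then nonnegative with unit diagonal. For an optimal code, $\mathcal Dh$ is the projection of $X$ onto a convex cone, so $\|h\|_2\le\|\mathcal Dh\|_F\le\|X\|_F\le1$.

Thus restricting to tuples in $\mathbb B$ and to $\|h\|_1\le\sqrt R$ leaves the minimum unchanged, and can only increase the loss of a given dictionary. Theorem 4.1 for the restricted problem implies the claim. For a single tensor, apply (8) to $X/\|X\|_F$ at $t=1$, where $\bar f=f_1$. ∎

### 6.2. Polynomial time in the number of atoms

**Proof of Theorem 4.3.** Put $\kappa=4/\lambda$. This bounds the $\ell_1$-norm of the optimal codes of all tensors of norm at most $2$, for any number of atoms. Let $R'=\lceil8\kappa^2R/\varepsilon\rceil$, and maintain the slots of Algorithm 1 with parameters $R'$ and $\varepsilon/2$.

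On request, build a dictionary $\mathcal E$ in $R'$ rounds, starting with no atoms. In each round, let $r_j=Z_j-\mathcal Eh_j^*$ be the optimal residuals. Run Algorithm 3 for a single atom in $\mathbb B$, holding these $r_j$ fixed, and add the listed atom that lowers $\tilde f$ the most. By (9), the list has $(NK)^{O(K)}$ members. This is polynomial in $R$, because $K$ depends only on $\lambda$ and $\varepsilon$.

Fix a dictionary $\mathcal U$ with $R$ atoms and optimal codes $h_j$. For each $s$, Lemma 4.7 gives a listed $v_s$ satisfying (6). Put $b_{js}=(\langle r_j,\mathbf v_s\rangle-\lambda/2)_+$. Using $\mathbf v_s$ with coefficient $b_{js}$ lowers the loss on $Z_j$ by at least $b_{js}^2$. So the round lowers $\tilde f$ by at least $\theta=\max_s\frac1N\sum_jb_{js}^2$.

Optimality of $h_j^*$ under scaling gives $2\langle r_j,\mathcal Eh_j^*\rangle=\lambda\|h_j^*\|_1$. Hence $\ell(Z_j,\mathcal E)=2\langle r_j,Z_j\rangle-\|r_j\|_F^2$. Combining this with the first inequality displayed in the proof of Proposition 5.2,
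$$\ell(Z_j,\mathcal E)-\ell(Z_j,\mathcal U)\le\sum_sh_{js}\big(2\langle r_j,\mathbf u_s\rangle-\lambda\big)\le2\kappa\max_sb_{js}+4\kappa\delta .$$
By Cauchy–Schwarz, the gap $x=\tilde f(\mathcal E)-\tilde f(\mathcal U)-4\kappa\delta$ is at most $2\kappa\sqrt{R\theta}$. While $x$ is positive, each round therefore lowers it by at least $x^2/(4\kappa^2R)$. So $1/x$ grows by at least $1/(4\kappa^2R)$ per round until $x\le0$. After $R'$ rounds, $x\le4\kappa^2R/R'\le\varepsilon/2$.

Pad $\mathcal U$ with zero atoms. The argument of Section 5.3 then gives $f_t(\mathcal E)-f_t(\mathcal U)\le x+8\kappa\delta+\operatorname{osc}(\bar f-f_t)\le\varepsilon$ with the stated probability. ∎

## 7. Lower bounds

We prove Theorem 4.4. In (i) and (ii), the atoms range freely over $\mathbb B$, and $E_{jk}$ denotes a matrix unit. The stream has one tensor for each of the $t$ edges of a graph on $\nu$ vertices.

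**Proof of (i).** We adapt the standard reduction from the clique problem (cf. [10]). For the edge $\{j,k\}$, use $X=(E_{jk}+E_{kj})/\sqrt2$, and let $\mathcal C^{\rm code}=[0,1]$. It suffices to consider atoms $x\otimes y$ with unit factors, whose loss is $1-(x_jy_k+x_ky_j)^2/2$.

The numbers $z_j=(x_j^2+y_j^2)/2$ form a probability vector, and $(x_jy_k+x_ky_j)^2\le4z_jz_k$ with equality when $x=y$. By the Motzkin–Straus theorem [12], the maximum of $\sum_{\text{edges}}z_jz_k$ over probability vectors is $(1-1/\omega)/2$, where $\omega$ is the clique number. So $\min f_t=1-(1-1/\omega)/t$, and accuracy $\varepsilon=\nu^{-4}$ determines $\omega$. ∎

**Proof of (ii).** For some $c\in(0,1)$, it is NP-hard to distinguish graphs in which $R$ vertices cover all edges from those in which any $R$ vertices cover at most a fraction $1-c$ of them [21]. For the edge $\{j,k\}$, use $X=(E_{jj}+E_{kk})/\sqrt2$, and let $\mathcal C^{\rm code}=\{h\ge0:\|h\|_1\le c\}$.

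The diagonal $z_s$ of the $s$th atom is nonnegative with sum at most one. With $\mu_{jk}=\max_s(z_{sj}+z_{sk})$, the loss on $X$ lies between $1-\sqrt2c\mu_{jk}$ and $1-\sqrt2c\mu_{jk}+c^2$. The average of $\mu_{jk}$ is convex and nondecreasing in each $z_s$. It is therefore maximized at coordinate vectors, where it equals the fraction of covered edges.

Thus $\min f_t$ differs by at least $(\sqrt2-1)c^2$ between the two cases, and $\varepsilon=c^2/3$ separates them. ∎

**Proof of (iii).** In the index problem, Alice holds a set $S\subseteq\{1,\dots,k\}$ and Bob holds an index $j$. Deciding whether $j\in S$ with probability $2/3$, from a single message of Alice, requires $\Omega(k)$ bits [11].

Embed the unit square by $\psi(x,y)=\frac12(x,1-x,y,1-y)$. Put $s_i=i/(10k)$ and $\gamma=1/(200k^2)$. Let $z_i$ be the point with $x-y=s_i$ and $x+y=3/2-s_i^2$. The affine function
$$\phi_j(x,y)=x+y+2s_j(x-y)-3/2-s_j^2+\gamma$$
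satisfies $\phi_j(z_i)=\gamma-(s_i-s_j)^2$. Its zero line meets the boundary of the square at $(1,y_j)$ and $(x_j,1)$, where $x_j,y_j\in(0,0.6)$. Let $Q_j$ be the triangle spanned by these two points and $(0,0)$. Every $z_i$ has $0.6<y/x\le1$, so $Q_j$ contains all of them except $z_j$. Since $\phi_j$ is a linear function of $\psi$ with bounded coefficients, $\psi(z_j)$ has distance at least $c_0\gamma$ from the cone over $\psi(Q_j)$, for an absolute $c_0>0$.

For $i=1,\dots,k$, Alice streams $\psi(z_i)$ if $i\in S$ and $0$ otherwise, and then sends the memory state. Bob appends the images of the three vertices of $Q_j$, scaled by a factor $\sigma\in(0,1)$ of order $\gamma$ with $3C\sigma^2<c_0^2\gamma^2$. Now $t=k+3$.

Suppose $j\notin S$. Then the minimum is zero, so the output has zero loss. Its three atoms must span the same three-dimensional space as Bob's vectors. Being nonnegative, they are positive multiples of the images of three points of the square whose convex hull contains $Q_j$. One of these points is the corner $(0,0)$. The other two cannot both lie on the right side, since $(x_j,1)$ would be missed, and likewise they cannot both lie on the top side. So they are $(1,y_j)$ and $(x_j,1)$, and the output generates exactly the cone over $\psi(Q_j)$.

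Suppose $j\in S$. A dictionary generating that cone has $tf_t\ge c_0^2\gamma^2$. The triangle with vertices $(0,0),(1,0),(1,1)$ contains every $z_i$, so $t\min f_t\le3\sigma^2$. Hence a $C$-approximate output does not generate that cone. Bob can therefore decide whether $j\in S$, and the memory must have $\Omega(t)$ bits. ∎
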